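# Convergence of GREET Network Slicing: Undecidability just beyond the contraction threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the GREET policy of Zheng, de Veciana and Banchs, each network slice bids enough to meet its users' minimum rates and spends the rest of its share according to fixed priorities. With $V$ slices whose guaranteed shares cover these rates, the updates are known to converge if $f_{\max}$, the largest fraction of a base station that one slice requires, is below $1/(2V-1)$. We ask how far this condition can be relaxed. The contraction argument extends to $f_{\max}<1/V$. Our main result is that, for every fixed $V\ge 29$, convergence is undecidable already among networks with $f_{\max}<1/(V-27)$. This holds for simultaneous and for Round Robin updates, in exact arithmetic and with no bound on the number of base stations. It holds even when the fixed point is unique and locally exponentially stable. Hence, for any constant $c>1$, no effective criterion characterizes convergence on the range $f_{\max}<c/V$, and no computable function bounds the number of rounds needed there.

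## I. Introduction

Network slicing lets several tenants share one set of base stations. The GREET framework of Zheng, de Veciana and Banchs [1] gives each slice a budget, together with a guaranteed share of each station that it can buy at unit price. Slices revise their bids in rounds, and the allocation of interest is the one on which the bids settle.

Theorem 3 of [1] shows that the bids settle if shares are well dimensioned and $f_{\max}<1/(2V-1)$. The simulations in [1] converge quickly outside this range too, and the algorithm is stopped after at most seven rounds. It is therefore natural to seek an exact convergence criterion and a justified limit on the number of rounds. Two lines of work bear on these questions.

*Sufficient conditions for convergence.* Best responses converge in slicing games with elastic users and fairness parameters in $[1,2]$ [2]. Convergent bid updates are also known for Fisher market models of slicing [3] and for proportional allocation auctions [4]. None of these results characterizes the convergence of GREET.

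*Limits on predicting dynamics.* Global convergence is undecidable for saturated linear systems and for piecewise affine systems [5], [6]. In games, replicator dynamics can simulate Turing machines [7] and can have noncomputable convergence probabilities [8]. Autobidding dynamics can be chaotic [9].

The closest result to ours is [5], where the matrix of the system can be chosen freely. GREET offers much less freedom near its contraction threshold. In our networks, a slice's minimum bid responds to competing bids with slope below $1/(V-28)$, and a simultaneous round expands distances, in a suitable norm, by at most $(V-1)/(V-28)$. The difficulty is to compute exactly with such weak interactions while controlling every initial allocation.

We borrow three ideas. The use of Hooper's theorem [10] for global convergence follows [5], [6]. The encoding of tapes by Cantor sets follows [11], [12]. Making a map monotone by modifying it off a simplex goes back to Smale [13].

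*Key contributions:* For well dimensioned shares, we obtain the following.

- We show that $1/V$ is the exact threshold on $f_{\max}$ for guaranteed convergence to a unique fixed point. This short argument serves as the baseline (Section III).
- We show that convergence is undecidable for $f_{\max}<1/(V-27)$, for each $V\ge29$. The ratio of the two bounds tends to one. It is also undecidable whether at least 99% or at most 1% of the initial allocations lead to convergence (Section III).
- We derive the undecidability results from a construction that simulates a Turing machine exactly with arbitrarily weak coupling (Section IV).

All proofs are in the Appendix.

## II. Resource Allocation Model

### A. System model

We use the model of [1]. There are $V$ slices and a finite set of base stations. Each user $u$ belongs to one slice and is served by one station. It needs a fraction $\underline f_u\ge0$ of that station and has a priority $\phi_u\ge0$. The priorities within a slice sum to one. We call a user *elastic* if $\underline f_u=0$, and *inelastic* if $\underline f_u>0=\phi_u$. Let $\underline f^v_b$ be the total requirement of slice $v$ at station $b$, and let $f_{\max}=\max_{v,b}\underline f^v_b$.

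Slice $v$ has guaranteed shares $s^v_b$, where $\sum_v s^v_b\le1$, and an overall share $s^v\ge\sum_b s^v_b$. It gives its users nonnegative weights $w_u$ of total at most $s^v$. We write $\mathcal W$ for the set of such allocations $\mathbf w$. The bid $l^v_b$ is the total weight of slice $v$ at $b$, and $l^{-v}_b$ is the sum of the other slices' bids there.

A station whose bids total at most one is divided in proportion to the bids. Otherwise, bids up to the guaranteed shares are served at unit price, and the rest is divided in proportion to the excess bids.

**Assumption 1** (*Well dimensioned shares*). For all $v$ and $b$, $\underline f^v_b\le s^v_b$.

### B. GREET share allocation

Under Assumption 1, with $f_{\max}<1$, Algorithm 1 of [1] updates user $u$ of slice $v$ at station $b$ by

$$
\underline w_u=\underline f_u\min\Big\{1,\frac{l^{-v}_b}{1-\underline f^v_b}\Big\},\qquad
w_u=\underline w_u+\phi_u\Big(s^v-\sum_{u'\text{ in }v}\underline w_{u'}\Big). \tag{1}
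$$

In a *simultaneous* round, every slice responds to the bids of the previous round. In a *Round Robin* round, the slices update in their listed order and respond to the latest bids. A network is *globally convergent* if the trajectories from all points of $\mathcal W$ converge to the same fixed point. Networks given as input to an algorithm have rational parameters, and (1) is evaluated exactly.

## III. Convergence Analysis

### A. The contraction threshold

We first determine how far a bound on $f_{\max}$ alone can guarantee convergence.

**Theorem 1.** *Suppose that Assumption 1 holds and $V\ge2$. If $f_{\max}<1/V$, the network is globally convergent under both schedules, with geometric rate $\xi=(V-1)f_{\max}/(1-f_{\max})<1$. There is a network with $f_{\max}=1/V$ that has infinitely many fixed points.*

### B. Undecidability beyond the threshold

One could still hope for a finer criterion that uses all the parameters of the network. The next theorem rules this out.

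We consider deterministic Turing machines with one two-way infinite tape. A machine is *mortal* if it halts from every state and every tape content, including tapes with infinitely many nonblank symbols. Hooper [10] proved that mortality is undecidable.

**Theorem 2.** *Fix $V\ge29$, a rational $\varepsilon>0$ and either schedule. From a Turing machine $\mathcal M$ one can compute a rational $r>0$ and a network with $V$ slices that satisfies Assumption 1 and*

$$f_{\max}<\frac1{V-27},$$

*with the following properties.*

1. *The network has exactly one fixed point $\mathbf w^*$, which is locally exponentially stable.*
2. *The network is globally convergent if and only if $\mathcal M$ is mortal.*
3. *There is a relatively open set $\mathcal O\subset\mathcal W$ containing at least a fraction $1-\varepsilon$ of the volume of $\mathcal W$. If $\mathcal M$ halts on the blank tape, every trajectory from $\mathcal O$ converges. Otherwise, none does.*
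4. *If $\mathcal M$ can execute $t$ steps from some configuration, then some trajectory has $\|\mathbf w(t)-\mathbf w^*\|_\infty\ge r$.*

Part 3 shows that the difficulty is not confined to exceptional initial allocations. Parts 2 and 4 answer the two questions of the introduction.

**Corollary 1.** *Fix $c>1$, an integer $V\ge\max\{29,\,27c/(c-1)\}$ and either schedule. Consider the networks with $V$ slices that satisfy Assumption 1 and $f_{\max}<c/V$.*

1. *Global convergence is undecidable on this class.*
2. *No total computable function of a network and a rational tolerance bounds, for all globally convergent networks in the class, the number of rounds after which every trajectory stays within that tolerance of the fixed point.*

By Theorem 1, both statements fail for $c=1$.

## IV. Networks That Simulate Turing Machines

### A. Circuits and their realization

We build the network in a language of circuits. Fix $g\ge2$, put $\kappa=1/(2g)$, and write $[x]_+=\max\{x,0\}$.

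**Definition 1** (*Circuit*). A circuit is an ordered list of *signals* with values $y_v\ge0$. The list consists of *cells* followed by *gates*. Each signal owns some stations, and station $b$ has input

$$u_b=\theta_b-\sum_vW_{bv}y_v,$$

with a rational *bias* $\theta_b>0$ and rational *gains* $W_{bv}\ge0$. We say that $b$, or its owner, *reads* $v$ if $W_{bv}>0$. No signal reads itself.

- A gate owns finitely many stations, called *hinges*. Each has one state coordinate, updated by $x\leftarrow[u_b]_+$. The value of the gate is the sum of these coordinates.
- A cell owns one station and reads only later signals. It has a rational *memory* $\lambda\in[1/2,1)$ and coordinates $x_1,\dots,x_g\ge0$. Its value is $x_g$, and its update is

$$x_i\leftarrow\Big[\frac{\lambda}{g-1}\sum_{j\ne i}x_j+u_b\Big]_+. \tag{2}$$

Updates are either simultaneous or performed in the order of signals and coordinates (Round Robin). The circuit is *weak* if $\sum_bW_{bv}\le\kappa$ for every $v$.

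Put $d=1$ for simultaneous updates and $d=0$ for Round Robin. A signal then sees earlier signals with a delay of $d$ rounds, and later signals with a delay of one round. A hinge with nonpositive bias would vanish identically, so we drop such hinges whenever they arise.

Let $\Lambda_b=1/(1-\lambda)$ for a cell and $\Lambda_b=1$ for a hinge. A state is *moderate* if, at each station $b$, all coordinates are at most $2\Lambda_b\theta_b$.

**Lemma 1** (*Realization*). *From a weak circuit with $k$ signals and a rational $\varepsilon>0$, one can compute a network with $g+k$ slices that satisfies Assumption 1 and $f_{\max}<1/g$, together with an injective affine map $\iota$ from states to weight vectors, such that:*

- *(a) From round 1 on, every GREET trajectory is the image of a circuit trajectory.*
- *(b) The image of a circuit trajectory with a moderate initial state is a GREET trajectory.*
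- *(c) One round maps a relatively open subset of $\mathcal W$, of relative volume at least $1-\varepsilon$, to $\iota(0)$.*

The next lemma lets us treat both schedules at once.

**Lemma 2** (*Cells*). *Under either schedule:*

- *(a) A round of (2) is nondecreasing in the state and the input. An input $u\le-\|x\|_\infty$ resets the state to zero.*
- *(b) For $u\ge0$, a round has the form $x\mapsto\Gamma x+u\mathbf b$, with $\Gamma$ and $\mathbf b$ rational and nonnegative, $\|\Gamma\|_\infty\le\lambda$ and $\mathbf b\ge\mathbf 1$. The impulse response $h_j=(\Gamma^j\mathbf b)_g$ satisfies $h_j\ge\lambda^{gj}$ and $\sum_{j\ge0}h_j=1/(1-\lambda)$.*
- *(c) Every circuit trajectory becomes moderate, and moderate states remain moderate.*

### B. The simulating circuit

Let $\Delta=\{\zeta\in\mathbb R^3_+:\zeta_1+\zeta_2+\zeta_3=1\}$. A *hinge sum* is a finite sum $\sum_j[\ell_j]_+$ with each $\ell_j$ rational and affine.

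**Lemma 3** (*Encoding*). *From $\mathcal M$ one can compute a map $F:\Delta\to\mathbb R^3$ whose components are differences of hinge sums, with the following properties. Each configuration has a code in $\Delta$, and the code of the initial blank configuration is rational and computable. The map $F$ sends the code of a nonhalting configuration to the code of its successor, and sends the code of a halting configuration outside $\Delta$. If $F$ has an infinite orbit in $\Delta$, then $\mathcal M$ is not mortal.*

A weak circuit evaluates $F$ only at a tiny amplitude. We restore the amplitude by holding the result in one cell and accumulating it in another for $N$ rounds. The amplification factor must be exact, so we need an exactly periodic clock.

**Lemma 4** (*Clock*). *Fix a rational $\delta\in(0,\kappa]$. For every sufficiently large $N$ and every rational $\tau>0$, there is a weak circuit with cells $C_1,C_2,C_3$ and gates $D_1,D_2,D_3,T,\bar T$ that has a rational $N$-periodic trajectory on which*

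$$(T(n),\bar T(n))=\begin{cases}(\tau,0),&N\mid n,\\(0,\tau),&\text{otherwise.}\end{cases}$$

*The gates read only the cells. The input of $C_j$ has the form $\theta_C-\delta D_j$, and it lies in $(0,\theta_C)$ on this trajectory.*

From other initial states, the clock and the data may misbehave. An error gate $E$ detects this.

**Lemma 5** (*Core*). *From $F$ one can compute an integer $N\ge4$ and a weak circuit with 23 signals, including a gate $E$ that no signal reads, such that:*

- *(a) If $E$ is eventually zero on a trajectory, then that trajectory does not converge, and $F$ has an infinite orbit in $\Delta$.*
- *(b) Each $\zeta^0\in\Delta$ has a moderate reference trajectory, indexed by rounds $n\ge3$. If $\zeta^0,\dots,F^t(\zeta^0)\in\Delta$, then $E=0$ on it through round $(t+1)N$. If some iterate leaves $\Delta$, then $E>0$ in some round.*

A latch then turns an error, however small, into convergence.

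**Lemma 6** (*Latch*). *The core can be extended effectively, by a cell $L$ and a gate $J$, to a weak circuit with a locally exponentially stable fixed point $x^*$, at which $L$ has a computable rational value $L^*>0$. The core equations are unchanged while $L=0$. Moreover:*

- *(a) Every trajectory either converges to $x^*$ or eventually has $L=E=0$.*
- *(b) The initial state of each reference trajectory extends to a moderate state from which the circuit follows that trajectory, with $L=0$, until $E$ first becomes positive. If this happens, the state converges to $x^*$.*

Finally, we load the initial configuration from the zero state.

**Lemma 7** (*Starter*). *Let $\zeta^0\in\Delta$ be rational. The circuit of Lemma 6 can be extended effectively to a weak circuit by adding a cell $Q$ with constant input, a gate $O$, and further hinges, such that:*

- *(a) Near the steady state of $Q$, all new hinges have negative inputs, so the old signals obey their old equations once these hinges have updated.*
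- *(b) From the zero state, the old signals reach the state that Lemma 6(b) assigns to $\zeta^0$, and they obey their old equations afterwards.*

## V. Conclusions

For well dimensioned shares, the constant in the convergence condition of [1] can be improved by a factor of almost two, to $f_{\max}<1/V$. Relaxing this by any further constant factor makes convergence undecidable once $V$ is large enough. On that range, every terminating test that certifies only convergent networks must miss some of them.

These are worst-case statements about networks with many stations and precisely chosen parameters. They are consistent with the fast convergence observed in [1]. We leave open the cases $V\le28$, and whether undecidability holds arbitrarily close to $1/V$ for a single fixed $V$.

## Appendix: Proofs of the Theorems

### Proof of Theorem 1

On vectors indexed by stations, use the norm

$$\|x\|=\max\Big\{\sum_b[x_b]_+,\ \sum_b[-x_b]_+\Big\}=\tfrac12\Big(\|x\|_1+\Big|\sum_bx_b\Big|\Big).$$

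Compare the responses of slice $v$ to two bid profiles. Let $x$ be the difference of the two vectors $l^{-v}$, and let $y$ be the difference of the slice's minimum bids, summed at each station. By (1), each $y_b$ is $x_b$ times a number in $[0,a]$, where $a=f_{\max}/(1-f_{\max})$. Hence $\|y\|\le a\|x\|$.

The new bids differ by $y-t\phi$, where $t=\sum_by_b$ and $\phi$ lists the slice's total priority at each station. By symmetry, assume $t\ge0$. The positive part of $y-t\phi$ sums to at most $\sum_b[y_b]_+$. Its negative part sums to at most $\sum_b[-y_b]_++t=\sum_b[y_b]_+$. Thus $\|y-t\phi\|\le\|y\|$.

The new bids of $v$ therefore differ by at most $\xi=(V-1)a$ times the largest difference among the other slices. So a simultaneous round is a contraction with ratio $\xi$ in the maximum of these norms. By induction along the order, so is a Round Robin round. The weights in (1) are Lipschitz functions of the bids, so they converge as well.

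For the last claim, take two stations and $s^v=s^v_1=1/V$. Give each slice an inelastic user with requirement $1/V$ at the first station and an elastic user at the second. For every $t\in[0,1/V]$, the profile in which all slices bid $(t,1/V-t)$ is fixed. ∎

### Proof of Lemma 1

Put $a_b=\lambda/(g-1)$ for a cell and $a_b=1/g$ for a hinge. Then $a_b\ge\kappa$ and $f_b:=a_b/(1+a_b)<1/g$. Choose a rational $\sigma>0$ with $2\sigma\Lambda_b\theta_b\le f_b$ for all $b$, and set

$$\beta_b=(f_b/\Lambda_b-\sigma\theta_b)/a_b>0.$$

The network has the stations of the circuit and one spare station. Its slices are, in order:

- *$g-1$ auxiliary slices.* The $i$th has an inelastic user at every cell station, representing the coordinate $x_i$.
- *One slice for each signal $v$.* It has an inelastic user at each station that $v$ owns, representing the remaining coordinate there. It also has an elastic user of priority $W_{bv}/a_b$ at each station $b$ that reads $v$. These priorities sum to at most one because the circuit is weak.
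- *A bias slice* with share $s^0>\sum_b\beta_b$. It has an elastic user of priority $\beta_b/s^0$ at each circuit station, so its updated bid there is always $\beta_b$.

Every slice gives its remaining priority to an elastic user at the spare station. Each inelastic user at $b$ has requirement $f_b$, and its slice has guaranteed share $f_b$ there. All other guaranteed shares are zero. Except for the bias slice, $s^v=\sum_bs^v_b$. Assumption 1 holds, and the guaranteed shares at $b$ total at most $gf_b<1$.

Define $\iota$ by giving the inelastic user that represents a coordinate $x$ at $b$ the weight $f_b-\sigma x$, and dividing the rest of each share by priority. The slice of signal $v$ then has $\sigma y_v$ left to divide. The slice that updates coordinate $i$ at $b$ sees competing bids

$$l=\sum_{j\ne i}(f_b-\sigma x_j)+\frac{\sigma}{a_b}\sum_vW_{bv}y_v+\beta_b,$$

where the first sum is empty for a hinge. By (1), its user's new weight is

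$$\min\{f_b,a_bl\}=f_b-\sigma\Big[a_b\sum_{j\ne i}x_j+u_b\Big]_+.$$

This is the circuit update. Under Round Robin, all $g$ slices at a cell update before any signal that the cell reads, so the timing agrees too.

After one round, any allocation has the form $\iota(x)$ with $x\ge0$, which gives (a). The choice of $\sigma$ places the image of every moderate state in $\mathcal W$, which gives (b).

For (c), take the allocations in which the bias slice bids more than one at each of the $B'$ circuit stations. No slice sees these bids change during the first round, so every inelastic user receives weight $f_b$. For $s^0>B'$, this set has relative volume $(1-B'/s^0)^{B'+1}$. It remains to take $s^0$ large. ∎

### Proof of Lemma 2

Each coordinate update is the positive part of $u$ plus $\lambda$ times an average of coordinates. This gives (a), and linearity for $u\ge0$.

A round with zero input multiplies the largest coordinate by at most $\lambda$ and the smallest by at least $\lambda^g$. A unit input from the zero state makes every coordinate at least one. Under a constant input $u\ge0$, the state $u\mathbf 1/(1-\lambda)$ is fixed. These facts give (b).

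For (c), use (a) to compare a cell with the same cell under the constant input $\theta_b$. The distance of the latter from $\Lambda_b\theta_b\mathbf 1$ shrinks by a factor $\lambda$ in each round. A hinge is at most $\theta_b$ after any update. ∎

### Proof of Lemma 3

Let the alphabet be $\{0,\dots,m-1\}$, with $m\ge2$ and blank $0$. We may assume that every transition moves the head and that there is at least one transition. Put $\beta=2m-1$ and $I_c=[2c/\beta,(2c+1)/\beta]$. Encode a half-tape $c_1c_2\dots$ as $\sum_k2c_k\beta^{-k}\in I_{c_1}$.

Number the pairs (state, scanned symbol) by $q=0,\dots,p-1$. On $\Delta$, use the coordinates $\xi_i=6p\zeta_i$ for $i=1,2$. A configuration with pair $q$, left half-tape $x$ and right half-tape $y$ has the code $(\xi_1,\xi_2)=(3q+x,\,3q+y)$.

Let $\mathcal I$ be the union of the disjoint closed intervals $3q+I_c$, over all symbols $c$ and all nonhalting pairs $q$. Call a point *valid* if

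$$\pi:=\operatorname{dist}(\xi_1,\mathcal I)+\operatorname{dist}(\xi_2,\mathcal I)+[\,|\xi_1-\xi_2|-1\,]_+$$

vanishes. The two coordinates of a valid point have the same $q$. If $q$ writes $c'$ and moves right, and $y\in I_c$, define

$$\xi_1'=3q'+(x+2c')/\beta,\qquad \xi_2'=3q'+\beta y-2c,$$

where $q'$ consists of the next state and $c$. Left moves are symmetric.

Each term in these formulas depends on only one of $\xi_1,\xi_2$, and is affine on each interval of $\mathcal I$. Each coordinate also determines the direction of the move. By linear interpolation, $\xi_1'$ and $\xi_2'$ therefore extend to sums of continuous piecewise affine functions of one variable. Put $F_i=\xi_i'/(6p)$ for $i=1,2$, and $F_3=1-F_1-F_2-\pi$. These are differences of hinge sums. We have $F(\zeta)\in\Delta$ exactly when $\zeta$ is valid, and $F$ acts on codes as claimed.

Finally, decode $x\in[0,1]$ as $c$ followed by the decoding of $\beta x-2c$ if $x\in I_c$, and as the blank half-tape if $x$ lies in no $I_c$. Every valid $\zeta$ decodes to a nonhalting configuration, and $F(\zeta)$ decodes to its successor. An infinite orbit in $\Delta$ thus gives an infinite computation. ∎

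### Proof of Lemma 4

*An ideal trajectory.* Give the three cells a memory with $\Lambda=1/(1-\lambda)>24/(\delta\kappa)$. Put $\omega=2\pi/N$ and $\rho e^{i\varphi}=\sum_kh_ke^{-i\omega k}$. For large $N$ we have $\rho\ge\Lambda/2$. The inputs $u_j^\circ(n)=2+\cos(\omega n+2\pi j/3)$ have the periodic responses

$$C_j^\circ(n)=2\Lambda+\rho\cos(\omega n+\varphi+2\pi j/3).$$

For every phase $\psi$,

$$\sum_{j=1}^3\big(1+\cos(\varphi+2\pi j/3-\psi)\big)C_j^\circ(n)=6\Lambda+\tfrac32\rho\cos(\omega n+\psi).$$

Replacing $\psi$ by $\psi+\pi$, we see that every sequence $\cos(\omega n+\psi)$ is an affine function of $C^\circ(n)$ with coefficients in $[-2/\rho,0]$.

Apply this to $\cos(\omega(n-k))-\cos(\omega/2)$ and approximate the resulting function. For each residue $k$ modulo $N$, we obtain a rational affine function $\chi_k$ with nonpositive coefficients such that $\chi_k(C^\circ(n))$ is positive for $n\equiv k$ and negative otherwise. Fix these functions.

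*An exact rational trajectory.* Let $\eta\in(0,1/2)$. Choose rational $N$-periodic inputs $u_j(n)\in(1/2,7/2)$ close to $u_j^\circ(n)$. Their periodic responses $C_j(n)$ are close to $C_j^\circ(n)$. The periodic states are rational because $I-\Gamma^N$ is rational and invertible.

Choose also rational affine functions $\ell_j$, with coefficients in $[-2/\rho,0]$, that approximately map $C^\circ(n)$ to $4-u_j^\circ(n+d+1)-\eta/2$. If the approximations are close enough, then

$$r_j(n):=4-u_j(n+d+1)-\ell_j(C(n))\in[0,\eta],$$

the signs of all $\chi_k$ are preserved, and $\chi_k(C(k))\ge\chi_k(C^\circ(k))/2$.

The function $e_k=[\chi_k]_+/\chi_k(C(k))$ equals one at $C(k)$ and zero at the other points of the trajectory. Define the gates

$$D_j=\frac1\delta\Big([\ell_j]_++\sum_kr_j(k)e_k\Big),\qquad T=\tau_0e_{-d},\qquad \bar T=\tau_0\sum_{k\not\equiv-d}e_k,$$

and give $C_j$ the input $4-\delta D_j$. Since $\ell_j(C(n))>0$, this input equals $u_j(n+d+1)$ in round $n+d+1$. The periodic responses therefore form a trajectory of the circuit.

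Each cell is read with total gain at most $6/(\rho\delta)+O(\eta+\tau_0)$, with an implied constant independent of $\eta$ and $\tau_0$. The first term is below $\kappa/2$, so small rational $\eta$ and $\tau_0$ make the circuit weak. Finally, multiply all biases by $\tau/\tau_0$. This scales the trajectory and leaves the gains unchanged. ∎

### Proof of Lemma 5

*Step 1: evaluating $F$ with nonpositive coefficients.* Write each $F_i$ as a difference of hinge sums, and let $G_0$ be the sum of the three subtracted terms. Then $G_i=F_i+G_0$ is a hinge sum for $i=1,2,3$.

Inside each hinge of $G_0$, add a large multiple of $1-\sum_j\zeta_j$, so that all coefficients become nonpositive. This changes nothing on $\Delta$. Put

$$Y_0=G_0(\zeta),\qquad Y_i=[2-\zeta_i]_+\quad(i=1,2,3). \tag{3}$$

On $\Delta$ we have $Y_1+Y_2+Y_3=5$. In the same way, express each $G_i$ on $\Delta$ as a hinge sum $\tilde G_i(Y_1,Y_2,Y_3)$ whose coefficients are all at most $-1$. Take a rational $m_0\ge\max_\Delta G_0$ and define

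$$\Psi_i(Y)=\tilde G_i+[m_0+5-Y_0-Y_1-Y_2-Y_3]_+.$$

Let $R>0$ exceed all biases in the $\Psi_i$. With $Y$ given by (3),

$$\Psi_i=m_0+F_i(\zeta)\ \text{ if }\zeta\in\Delta,\qquad \Psi_i=0\ \text{ if }\zeta\le-R\mathbf 1. \tag{4}$$

*Step 2: the circuit.* Besides the clock, we use cells $H_i,Z_i$ and gates $P_i$ for $i=1,2,3$, the gates $Y_0,\dots,Y_3$, and gates $S,E$. The order is

$$Z,\ H,\ C;\qquad P,\ D,\ T,\ \bar T,\ S,\ Y,\ E.$$

This gives 23 signals. The gates $Y$ are defined by (3), with $\zeta_i=(Z_i-z_0)/A$. We set $P_i=\delta\Psi_i(Y)$ and

$$\text{input of }H_i=1-\delta P_i-\delta T,\qquad \text{input of }Z_i=\theta-\delta H_i-\delta T.$$

Thus $P(n+d+1)$ is computed from $\zeta(n)$. We choose rational parameters in the following order.

1. Take $\delta\le\kappa/12$ so small that $\delta^2\Psi_i(0)\le1$ and the gates $P$ read each $Y_j$ with total gain at most $\kappa/2$.
2. Take $N\ge4$ so large that Lemma 4 applies and that, whenever $A\ge\delta^3(N-3)/4$, the gates $Y$ read each $Z_i$ with total gain at most $\kappa/2$.
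3. Give all $H_i,Z_i$ a memory with $\lambda^{gN}\ge1/2$. Let $h_j$ be their impulse response, and put $\bar h_j=\sum_{k<j}h_k$ and $\Lambda=1/(1-\lambda)$. Define
$$A=\delta^3\sum_{k=0}^{N-3-d}h_kh_{N-3-d-k}\ \ge\ \delta^3(N-3)/4,$$
$$z_0=\theta\bar h_{N-1}-\delta\sum_{k=0}^{N-2}h_k\bar h_{N-2-k}+Am_0.$$
4. Take $\theta\ge2\Lambda$ so large that
$$\theta\bar h_{N-2}\le z_0-AR,\qquad \theta\bar h_N-2\Lambda^2>z_0+A. \tag{5}$$
This is possible because $\bar h_j$ is strictly increasing and $z_0-\theta\bar h_{N-1}$ does not depend on $\theta$.
5. Use the clock with $\tau=3\Lambda\theta/\delta$, and put $K=(1+3z_0/A)/\tau$.

A suitable $N$ and clock can be found by exhaustive search, since a rational circuit with a rational periodic trajectory is a finite, checkable object. The clock is then rescaled to height $\tau$.

The remaining gates are $S=\epsilon\big([\tau/2-T]_++[\tau/2-\bar T]_+\big)$ and

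$$
\begin{aligned}
E=\epsilon\Big(&[\tau-T-\bar T]_++[\epsilon\tau/2-S]_++[5-Y_1-Y_2-Y_3]_+\\
&+\sum_i[-\zeta_i-K\bar T]_++\big[1-\sum_i\zeta_i-K\bar T\big]_+\Big),
\end{aligned}
$$

where the rational $\epsilon>0$ is small enough that the circuit is weak.

*Step 3: what $E$ tests.* Call round $n$ a *tick* if $T(n)\ge\tau$ and $\bar T(n)=0$. Call it *idle* if $T(n)=0$ and $\bar T(n)\ge\tau$. It *passes* if one of the following holds:

- it is a tick and $\zeta(n)\in\Delta$;
- it is idle and $\sum_i[2-\zeta_i(n)]_+\ge5$.

Each hinge of $E$ depends on the values $T,\bar T,\zeta$ of a single round $n$, and reports in round $n+d$ or $n+2d$. We claim that all reports on round $n$ vanish exactly when it passes.

The first hinge vanishes when $T+\bar T\ge\tau$. At most one of $T,\bar T$ is then below $\tau/2$, so the second hinge vanishes exactly when one of them is zero. In an idle round, the hinges containing $K$ vanish because $\zeta_i\ge-z_0/A$. In a tick, they vanish exactly when $\zeta\ge0$ and $\sum_i\zeta_i\ge1$. In that case each $Y_i\le2$, so $Y_1+Y_2+Y_3\ge5$ forces all three to be positive and is equivalent to $\sum_i\zeta_i\le1$. This proves the claim.

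*Step 4: one period.* Consider a moderate trajectory. By the choice of $\tau$ and Lemma 2(a), a tick at round $n$ resets all $H_i,Z_i$ at round $n+1$. If rounds $n+1,\dots,n+j$ are idle, the next $j$ inputs of $Z_i$ lie in $[\theta-2\Lambda,\theta]$. Hence

$$\theta\bar h_j-2\Lambda^2\le Z_i(n+1+j)\le\theta\bar h_j. \tag{6}$$

By monotonicity, the lower bound holds even without the reset. From (5) we obtain

$$\zeta(n+1+j)\le-R\mathbf 1\ \text{ if } j\le N-2,\qquad \zeta_i(n+1+j)>1\ \text{ for all } i\text{ if } j=N. \tag{7}$$

Now suppose that all $H_i,Z_i$ are zero at round $n+1$ and that rounds $n+1,\dots,n+N-1$ are idle. Suppose also that, during these rounds, $P_i$ vanishes except for $P_i(n+d+1)=\delta(m_0+p_i)\le\delta\Psi_i(0)$. All inputs are then nonnegative. With $h_k=0$ for $k<0$, Lemma 2(b) gives

$$H_i(n+1+j)=\bar h_j-\delta^2(m_0+p_i)h_{j-d-1}\qquad(0\le j\le N-1),$$

$$Z_i(n+N)=\sum_{k=0}^{N-2}h_k\big(\theta-\delta H_i(n+N-1-k)\big)=z_0+Ap_i. \tag{8}$$

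That is, $\zeta(n+N)=(p_1,p_2,p_3)$.

*Step 5: part (a).* From some round on, the state is moderate and every round passes. By the second part of (7), there cannot be $N$ consecutive idle rounds. By the first part and induction on $j$, the $N-1$ rounds after a tick are idle. Ticks therefore occur exactly every $N$ rounds, so the trajectory does not converge.

By (4) and (7), from the second of these ticks on, $P$ is nonzero only $d+1$ rounds after a tick $n$, when $P_i=\delta(m_0+F_i(\zeta(n)))$. Then (8) gives $\zeta(n+N)=F(\zeta(n))$. These points lie in $\Delta$ because the ticks pass.

*Step 6: part (b).* At round 1, put the clock on its periodic trajectory and set the states of all $H_i,Z_i$ to zero. Give $Y$ the values (3) for $Z=0$, and set $S=\epsilon\tau/2$ and $P=E=0$. Run the circuit with the single exception that $P_i(d+1)=\delta(m_0+\zeta_i^0)$. This value is at most $\delta\Psi_i(0)$, since $\Psi_i(0)\ge m_0+5$.

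From round 3 on, this is a moderate trajectory of the circuit, and we take it as the reference trajectory. Its ticks are the multiples of $N$, and its idle rounds pass by (7). By (4) and (8), $\zeta((k+1)N)=F^k(\zeta^0)$ up to and including the first iterate outside $\Delta$. Step 3 now gives (b). ∎

### Proof of Lemma 6

Append $L$ to the cells and $J$ to the gates. Give $L$ a memory $\lambda$ for which $\Lambda_L=1/(1-\lambda)>\delta^{-2}$, and set

$$\text{input of }L=\delta\Theta-\delta J,\qquad J=[\Theta-\delta L-\delta E]_+.$$

Subtract $\epsilon'L$ inside every hinge of the core, with $\epsilon'>0$ small enough that the circuit remains weak. Then choose $\Theta$ so that $\epsilon'L^*$ exceeds the biases of all core hinges, where $L^*=\delta\Theta\Lambda_L$. Note that $\delta L^*>\Theta$.

Let $x^*$ be the state in which all gates vanish and every cell is at its resulting steady state. There $L=L^*$, every hinge has a negative input, and every cell has a positive input. Near $x^*$, a round is therefore affine and block triangular, with diagonal blocks that are zero or matrices $\Gamma$ from Lemma 2. So $x^*$ is a locally exponentially stable fixed point.

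Once $J$ has updated, the input of $L$ is

$$u(n)=\delta\min\{\Theta,\ \delta L(n-1-d)+\delta E(n-1-d)\}\ge0. \tag{9}$$

Suppose that $u(n_0)>0$. All coordinates of $L$ are then positive at rounds $n_0$ and $n_0+1$. Let $\mu\in(0,\Theta/\delta]$ be a lower bound on them. This bound persists by induction, because (9) gives $u(n)\ge\delta^2\mu\ge(1-\lambda)\mu$ for $n\ge n_0+2$.

Hence $\ell=\liminf L(n)$ is positive, and Lemma 2(b) yields

$$\ell\ge\Lambda_L\,\delta\min\{\Theta,\delta\ell\}.$$

Since $\Lambda_L\delta^2>1$, this forces $\ell\ge L^*$. All gates then eventually vanish, and the cells converge to $x^*$.

If instead $u(n)$ is always zero, (9) gives $L=E=0$. This proves (a).

For (b), start $L$ in the zero state with $J=\Theta$. By (9), $L$ stays zero through the first round in which $E>0$. Its input becomes positive $d+1$ rounds after that. ∎

### Proof of Lemma 7

*Step 1: a finite script.* Suppose first that we may dictate nonnegative rational values for all old gates in rounds $2,\dots,n_1$. Starting from zero, the cells remain moderate whatever these values are.

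Keep $T$ and $J$ large in rounds $2,\dots,n_1-2$, so that all $H_i$, all $Z_i$ and $L$ are zero at round $n_1-1$. Make $D_j(2)$ large, so that $C_j$ is zero at round 3. Through $D_j$, we can then give $C_j$ any rational inputs in $(0,\theta_C)$.

Let $\mathbf p$ be the state of $C_j$ at round 1 of its periodic trajectory. For $k$ a multiple of $N$, feeding it the $k$ periodic inputs that lead to $\mathbf p$ produces $\mathbf p-\Gamma^k\mathbf p$. By the Cayley–Hamilton theorem, these vectors lie in the span of $\mathbf b,\Gamma\mathbf b,\dots,\Gamma^{g-1}\mathbf b$. So does their limit $\mathbf p$, and hence so does $\Gamma^k\mathbf p$.

Since $\Gamma^k\mathbf p\to0$, for large $k$ a small rational change in the last $g$ inputs reaches $\mathbf p$ exactly and keeps the inputs in $(0,\theta_C)$. Use one such $k$ for all three cells, and put $n_1=k+4$.

In rounds $n_1-1$ and $n_1$, give the gates the values of rounds 1 and 2 in Step 6 of the proof of Lemma 5, with $J=\Theta$. Set all unspecified values to zero. At round $n_1+1$, the old signals are then in the required state.

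*Step 2: executing the script.* Append to the cells a cell $Q$ with memory $1/2$ and input 1. From zero, its values $q_n$ increase strictly to 2. Put $m=n_1-d$, and place first among the gates

$$O=\sum_{k=1}^mc_k[q_{k+1-d}-Q]_+,\qquad c_k>0.$$

On the trajectory from zero, its values $o_n$ are positive for $1\le n\le m$ and zero for $n>m$. The coefficient $c_k$ affects $o_n$ only for $n\le k$. Choosing $c_m,\dots,c_1$ in turn, we can therefore ensure that

$$o_{k-1}\ge\frac{4o_k}{q_{k+1}-q_k}\qquad(2\le k\le m).$$

For $1\le k\le m$, consider the hinge

$$\Big[q_{k+1}-Q-\frac{q_{k+1}-q_k}{2o_k}\,O\Big]_+. \tag{10}$$

Evaluate it at $(q_n,o_n)$ with $n\ge1$. It is positive for $n=k$. It vanishes for $n>k$ because $q_n\ge q_{k+1}$. It vanishes for $n<k$ because the last subtracted term is at least 2.

Inside every old hinge, subtract a multiple of $O$ large enough to make the hinge vanish when $O\ge o_m$. The old gates see $(q_{n-d},o_{n-d})$ in round $n$, so their old hinges vanish in rounds $2,\dots,n_1$. Add to each old gate the nonnegative multiples of the hinges (10) that produce its scripted values. After round $n_1$, these changes have no effect, which proves (b). Part (a) holds because $q_{m+1}<2$.

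It remains to restore weakness. Multiply $O$ by a large constant, and divide the gains with which it is read by that constant. Then do the same for $Q$, by scaling its bias. The gains with which the old signals are read are unchanged. ∎

### Proof of Theorem 2

Put $g=V-27\ge2$. Apply Lemmas 3, 5, 6 and 7, taking $\zeta^0$ in Lemma 7 to be the code of the initial blank configuration. The resulting weak circuit has 27 signals. Lemma 1 turns it into a network with $V$ slices and $f_{\max}<1/(V-27)$. Let $\mathbf w^*$ be the image of $x^*$, extended by the steady state of $Q$ and by zeros on the new hinges.

The cell $Q$ converges on every trajectory. By Lemmas 7(a), 6(a) and 5(a), every trajectory therefore satisfies one of the following:

- it converges to $\mathbf w^*$;
- it does not converge, and $F$ has an infinite orbit in $\Delta$.

A fixed point is a convergent trajectory, so $\mathbf w^*$ is the only one. Its local exponential stability follows from Lemmas 6 and 7(a), since a GREET round is Lipschitz and maps into the image of $\iota$. This proves part 1.

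If $\mathcal M$ is mortal, Lemma 3 excludes the second case. Otherwise, take the reference trajectory of the code of a configuration that never halts. Extend it as in Lemma 6(b), with $Q$ at its steady state and the new hinges at zero. It has $E=0$ forever, so it does not converge. By Lemma 1(b), it gives a GREET trajectory. This proves part 2.

For part 3, let $\mathcal O$ be the set in Lemma 1(c). By Lemma 7(b), every trajectory from $\mathcal O$ joins the reference trajectory of the initial blank configuration. By Lemmas 3, 5 and 6(b), it converges exactly when $\mathcal M$ halts from that configuration.

For part 4, start at round 3 of the reference trajectory of a configuration that runs for $t$ steps, extended as above. Since $t+3\le(t+1)N$, we still have $L=0$ after $t$ further rounds. The weight that represents $L$ then differs from its value in $\mathbf w^*$ by $r=\sigma L^*$, where $\sigma$ is the scale in the proof of Lemma 1. ∎

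### Proof of Corollary 1

The condition on $V$ gives $1/(V-27)\le c/V$. Part 1 then follows from part 2 of Theorem 2 and Hooper's theorem.

Suppose that a function as in part 2 exists. Given $\mathcal M$, evaluate it on the network and the tolerance $r/2$ from Theorem 2, and let $t$ be a larger integer. If $\mathcal M$ is mortal, parts 2 and 4 of Theorem 2 show that no configuration runs for $t$ steps. If $\mathcal M$ is not mortal, some configuration does. A run of $t$ steps depends only on the state and on $2t+1$ tape squares, so a finite search distinguishes the two cases. This contradicts Hooper's theorem. ∎
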